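\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\OB}{\mathcal{OB}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{A dimension-free landscape bound for low-rank relaxations of mixed-binary quadratic programs}
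\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The RNNAL method of Hou, Tang and Toh solves doubly nonnegative relaxations of mixed-binary quadratic programs by local search on an algebraic variety of $n\times r$ matrices. This variety keeps the $m$ linear equations of the program exactly. We ask how poor a local minimizer on it can be when $r$ is far below the rank of the solution. For a linear objective and a bounded relaxation, we prove that the optimality gap is at most the fraction $1/(r-2m)$ of the range of the objective. This fraction depends neither on $n$ nor on the coefficients of the equations. No constraint qualification is needed, so singular points are covered. With one additive curvature term, the bound holds for the augmented Lagrangian subproblem itself. In the other direction, the fraction can come arbitrarily close to $1/(r-m)$, and for $r\le m+1$ a local minimizer can be a global maximizer. Each linear equation therefore costs between one and two columns.
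\end{abstract}

\bigskip
\noindent{\bf Keywords:} semidefinite programming, Burer--Monteiro factorization, Grothendieck-type inequality, augmented Lagrangian, algebraic variety\\[5pt]
{\bf Mathematics subject classification:} 90C20, 90C22, 90C26

\section{Introduction}

\subsection{Mixed-binary quadratic programs and their relaxation}

Let $A\in\R^{m\times n}$ have full row rank, let $B\subseteq[n]$, and let $E$ be a set of pairs of indices. Our starting point is the problem
\begin{equation}\label{MBQP}
\min\left\{x^\top Qx+2c^\top x:\ Ax=b,\ x\ge0,\ x_i\in\{0,1\}\ (i\in B),\ x_ix_j=0\ ((i,j)\in E)\right\}.\tag{MBQP}
\end{equation}
Put $C=[0,c^\top;c,Q]$ and
\[
\M:=\left\{Y=\begin{pmatrix}1&x^\top\\x&X\end{pmatrix}\succeq0:\ Ax=b,\ AX=bx^\top,\ X_{ii}=x_i\ (i\in B)\right\}.
\]
Let $\cP$ be the cone of entrywise nonnegative symmetric matrices whose block $X$ vanishes on $E$. The doubly nonnegative (DNN) relaxation of \eqref{MBQP} \cite{Burer}, in the form given in \cite{BCDL}, is
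\begin{equation}\label{DNN}
\min\{\ip{C}{Y}:\ Y\in\M\cap\cP\}.
\end{equation}

\subsection{The low-rank subproblem}

Hou, Tang and Toh \cite{HTT} solve \eqref{DNN} with an augmented Lagrangian method (ALM), called RNNAL, in which only the constraint $Y\in\cP$ is penalized. Given a multiplier $W$ and a penalty $\sigma>0$, each subproblem minimizes
\begin{equation}\label{ALM}
\phi(Y)=\ip{C}{Y}+\frac\sigma2\|\Pi_{\cP^*}(\sigma^{-1}W-Y)\|^2
\end{equation}
over $\M$, where $\Pi_{\cP^*}$ is the projection onto the dual cone. They substitute $Y=\hR\hR^\top$ with $\hR=[e_1^\top;R]$, a variant of the Burer--Monteiro factorization \cite{BM}. They then run Riemannian descent on $f_r(R):=\phi(\hR\hR^\top)$ over the variety
\[
\M_r:=\left\{R\in\R^{n\times r}:\ AR=be_1^\top,\ \|R_i\|^2=R_ie_1\ (i\in B)\right\}.
\]
Here $R_i$ is the $i$-th row of $R$.

When the descent stalls at a non-optimal point, RNNAL adds columns. Its analysis gives no estimate of the error at such a point, and the lack of an a priori bound on the rank is singled out as a difficulty in \cite{HTT2}. This leads to the following question.
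\begin{quote}
How far from optimal can a local minimizer on $\M_r$ be, and how many columns does it cost to keep the $m$ equations in the variety?
\end{quote}
One might expect the answer to involve the conditioning of $\M_r$. If $B=[n]$ and $m\ge1$, the linear independence constraint qualification (LICQ) fails at $R=xe_1^\top$ for every feasible binary vector $x$ and every $r$, by the computation in \cite[Example 2]{HTT}. Multipliers need not exist at such points and can be arbitrarily large near them. We show that $m$ and $r$ alone control the relative error.

\subsection{Known landscape results}

One line of work asks when the factorization is exact. A linear objective has a minimizer of rank $O(\sqrt n)$ on a bounded $\M$ \cite{Barvinok,Pataki}. With a sufficiently large multiple of $\sqrt n$ columns, all second-order critical points are optimal, provided that the cost is generic and the constraints are regular \cite{BVB}. The order $\sqrt n$ cannot be lowered \cite{WW}, and particular costs have spurious local minimizers up to $r=n/2$ \cite{OSV}. Tang and Toh \cite{TT} remove the regularity hypothesis for a variety defined by one knapsack constraint, under a rank condition similar to that of \cite{BVB}.

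The work closest to ours bounds the error for small $r$. On the oblique manifold, which is the case $m=0$, such bounds begin with Montanari \cite{Montanari}. Mei, Misiakiewicz, Montanari and Oliveira \cite{MMMO} proved that the gap at a second-order critical point is at most $1/(r-1)$ of the range of a linear objective. Wang and Xia \cite{WX} improved this to $1/r$ and showed that this constant is sharp. Liu, Ma and Zhang \cite{LMZ} allow polyhedral constraints on the diagonal, together with interval constraints on the off-diagonal entries indexed by a graph of maximum degree $\Delta$. They obtain the fraction $(\Delta+1)/(r-\Delta-1)$ at second-order KKT points.

The proofs in \cite{MMMO,WX,LMZ} test the Hessian on a direction that is made tangent one row at a time. This replaces an optimal matrix by its Hadamard product with a correlation matrix. Such a product does not preserve a kernel, so the argument breaks down once $AR=be_1^\top$ is imposed. Moving the equations into the objective does not help, because the range then grows with the penalty.

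\subsection{Summary of our contributions}

Suppose that $\M$ is bounded, and let $\phi_{\min}$ and $\phi_{\max}$ be the extreme values of $\phi$ on $\M$.
\begin{enumerate}
\item For $r>2m$, every local minimizer $R$ of $f_r$ on $\M_r$, regular or singular, satisfies
\[
f_r(R)-\phi_{\min}\le\frac{\phi_{\max}-\phi_{\min}+8\sigma\tau^2}{r-2m},\qquad \tau:=\max_{Y\in\M}\Tr Y
\]
(Theorem~\ref{thm-main}). This holds for every convex $\phi$ with a $\sigma$-Lipschitz gradient. For a linear objective, $\sigma=0$.
\item For linear objectives, the relative gap can approach $1/(r-m)$, and it can equal $1$ when $r\le m+1$ (Theorem~\ref{thm-lower}). The number of columns that guarantees relative accuracy $\epsilon\in(0,1)$ thus lies between $m+1/\epsilon$ and $2m+\lceil1/\epsilon\rceil$.
\item On the oblique manifold, a bound of the same kind survives the addition of any positive semidefinite penalty of rank $m$, however large (Theorem~\ref{thm-penalty}).
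\item We deduce a rank reduction for $\M$ that preserves all of its constraints exactly, and a fixed-width guarantee for \eqref{DNN} (Corollaries~\ref{cor-reduction} and~\ref{cor-DNN}).
\end{enumerate}
For $m=0$ and $\sigma=0$, the first two statements are those of \cite{WX}. To our knowledge, the first is the only bound on $\M_r$ with $m\ge1$ whose rank requirement is independent of $n$.

\subsection{Organization}

Section~\ref{sec-prelim} fixes the notation and rewrites $\M_r$ in homogeneous form. Section~\ref{sec-cert} constructs a dual certificate from second-order information. Section~\ref{sec-land} uses it to prove the upper bounds, and Section~\ref{sec-lower} proves the lower bounds. Section~\ref{sec-concl} concludes.

\section{Notations and preliminaries}\label{sec-prelim}

\subsection{Notations and assumptions}

We write $\ip{\cdot}{\cdot}$ for the trace inner product, $\|\cdot\|$ for the Frobenius norm and $\circ$ for the Hadamard product. The sets $\Sym^\ell$ and $\Sym^\ell_+$ consist of the symmetric and the positive semidefinite matrices of order $\ell$. The all-ones vector is $e$, the standard unit vectors are $e_j$, and a semicolon stacks matrices vertically. The oblique manifold $\OB(\ell,r)$ consists of the matrices $U\in\R^{\ell\times r}$ whose rows $u_1^\top,\dots,u_\ell^\top$ have unit length. A matrix $H$ is \emph{tangent at} $U$ if $\diag(HU^\top)=0$. For $G\in\R^{m\times\ell}$, put
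\[
\cC(G):=\{\Gamma\in\Sym_+^\ell:\ \diag(\Gamma)=e,\ G\Gamma=0\},\qquad
\cV_r(G):=\{U\in\OB(\ell,r):\ GU=0\}.
\]
In particular, $\cC(0)$ is the set of correlation matrices.

\begin{assumption}\label{ass-bounded}
The set $\M$ is nonempty, and the columns of $A$ indexed by $[n]\setminus B$ are linearly independent.
\end{assumption}

This covers pure binary programs, and programs whose continuous variables are slacks of inequalities. The column condition is equivalent to the boundedness of $\M$. It is sufficient by Lemma~\ref{lem-homog} below. It is necessary because, if $Az=0$ and $z_B=0$, then $\M$ is closed under adding $(0;z)(0;z)^\top$. For $B=[n]$ we have $\tau\le n+1$.

\begin{assumption}\label{ass-phi}
The function $\phi:\Sym^{n+1}\to\R$ is convex and differentiable, and $\nabla\phi$ is Lipschitz with constant $\sigma\ge0$.
\end{assumption}

The function \eqref{ALM} qualifies, since its gradient is $C-\sigma\Pi_{\cP^*}(\sigma^{-1}W-Y)$. It need not be twice differentiable, and $\M_r$ need not be a manifold. We therefore use the following notion.

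\begin{definition}
A point $\bar R$ of a set $\mathcal S$ is a \emph{second-order point} of a function $f$ on $\mathcal S$ if
\[
f(R)\ge f(\bar R)-o(\|R-\bar R\|^2)\qquad\text{as }R\to\bar R\text{ in }\mathcal S.
\]
\end{definition}

Every local minimizer is a second-order point. Where $\mathcal S$ is a smooth manifold and $f$ is $C^2$, the definition says that the Riemannian gradient vanishes and the Riemannian Hessian is positive semidefinite.

\subsection{A homogeneous form of $\M_r$}

The next lemma is the usual passage from $0/1$ to $\pm1$ variables, combined with the elimination of the continuous variables.

\begin{lemma}\label{lem-homog}
Let Assumption~\ref{ass-bounded} hold and put $\ell=|B|+1$. There are matrices $G\in\R^{m\times\ell}$ and $T\in\R^{(n+1)\times\ell}$ with the following properties.
\begin{itemize}
\item[(i)] The map $\Gamma\mapsto T\Gamma T^\top$ is a bijection from $\cC(G)$ onto $\M$.
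\item[(ii)] The relation $\hR=TU$ is a bijection between $\{U\in\cV_r(G):u_1=e_1\}$ and $\M_r$.
\item[(iii)] If $\bar R$ is a second-order point of $f_r$ on $\M_r$, then the corresponding $\bar U$ is a second-order point of $U\mapsto\phi(TUU^\top T^\top)$ on $\cV_r(G)$.
\end{itemize}
\end{lemma}

\begin{proof}
The space $\mathcal X=\{(t;x)\in\R^{n+1}:Ax=tb\}$ has dimension $n+1-m$. Let $\pi$ be the matrix of the map $(t;x)\mapsto(t;2x_B-te)$. By Assumption~\ref{ass-bounded}, $\pi$ is injective on $\mathcal X$. Hence $\pi\mathcal X$ has codimension $m-(n-|B|)\le m$ in $\R^\ell$. Choose $G$ with $\ker G=\pi\mathcal X$, and choose $T$ so that $T\pi$ is the identity on $\mathcal X$.

A matrix $Y\succeq0$ lies in $\M$ exactly when its range lies in $\mathcal X$ and $\diag(\pi Y\pi^\top)=e$. Likewise, $R\in\M_r$ exactly when the range of $\hR$ lies in $\mathcal X$ and $\pi\hR\in\OB(\ell,r)$. This gives (i) and (ii).

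For (iii), let $U\in\cV_r(G)$ be close to $\bar U$. There is a plane rotation $\Theta$ with $u_1^\top\Theta=e_1^\top$ and $\|\Theta-I\|=\sqrt2\|u_1-e_1\|$. By (ii), $U\Theta$ corresponds to some $R\in\M_r$. Then $f_r(R)=\phi(TUU^\top T^\top)$ and $\|R-\bar R\|=O(\|U-\bar U\|)$, which proves the claim.
\end{proof}

We also need a standard consequence of duality. It does not assert that the dual optimum is attained.

\begin{lemma}\label{lem-dual}
Let $\cC(G)\ne\emptyset$, $C'\in\Sym^\ell$ and $\eta>0$. There are $\nu\in\R^\ell$ and $t\ge0$ such that
\[
C'\prec\Diag(\nu)+tG^\top G,\qquad e^\top\nu\le\max_{\Gamma\in\cC(G)}\ip{C'}{\Gamma}+\eta.
\]
\end{lemma}

\begin{proof}
For $\Gamma\succeq0$, the constraint $G\Gamma=0$ is equivalent to $\ip{G^\top G}{\Gamma}\le0$. The dual of the maximization problem is then $\inf\{e^\top\nu:\Diag(\nu)+tG^\top G\succeq C',\ t\ge0\}$. It is strictly feasible, so there is no duality gap. Take an $\eta/2$-optimal pair and add $\eta/(2\ell)$ to each entry of $\nu$.
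\end{proof}

\section{A dual certificate}\label{sec-cert}

A negative direction $x$ of a dual slack matrix gives the descent direction $xg^\top$ whenever $Ug=0$ and $g\neq0$. This is how rank-adaptive methods leave a saddle point \cite{JBAS,HTT}. If $U$ has full column rank, no such $g$ exists, and $xg^\top$ must be corrected to become tangent. We first show that the correction is cheap for a well-chosen $g$, and then turn this into a certificate. Throughout this section, $G$ is an arbitrary matrix with $m$ rows.

\subsection{Correcting a rank-one direction}

The bound in the next lemma does not depend on the size of $G$. Its proof counts eigenvalues and never estimates the smallest singular value of a constraint Jacobian.

\begin{lemma}\label{lem-correct}
Let $U\in\OB(\ell,r)$ and $K=D+G^\top G$, where $D=\Diag(d)\succ0$ and $G\in\R^{m\times\ell}$. Let $\Pi$ be the orthogonal projector onto a subspace $\cL\subseteq\R^r$ of dimension $k>m$. For any $\xi\in\R^\ell$ and $M'\in\Sym^r_+$, there are a unit vector $g\in\cL$ and a matrix $N'\in\R^{\ell\times r}$ such that $\xi g^\top-N'$ is tangent at $U$ and
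\begin{equation}\label{eq-correct}
\ip{K}{N'N'^\top}+g^\top M'g\le\frac{1}{k-m}\Big(\sum_i d_i\xi_i^2\|\Pi u_i\|^2+\Tr M'\Big).
\end{equation}
\end{lemma}

\begin{proof}
After replacing $(N',\xi,G)$ by $(D^{1/2}N',D^{1/2}\xi,GD^{-1/2})$, we may assume that $D=I$. Then $K^{-1}=I-L$, where $L=G^\top(I+GG^\top)^{-1}G$ satisfies $L\succeq0$ and $\Tr L\le m$. Since $UU^\top$ has unit diagonal, the Schur product theorem gives
\[
\Omega:=K^{-1}\circ UU^\top=I-L\circ UU^\top\succ0,\qquad L\circ UU^\top\succeq0,\qquad \Tr(L\circ UU^\top)\le m.
\]
For $g\in\cL$, put $z=\Diag(\xi)Ug$ and $N'=K^{-1}\Diag(\Omega^{-1}z)U$. A direct computation gives
\[
\diag(N'U^\top)=z,\qquad \ip{K}{N'N'^\top}=z^\top\Omega^{-1}z.
\]
The first identity says that $\xi g^\top-N'$ is tangent. It remains to choose $g$.

Let the columns of $F\in\R^{r\times k}$ be an orthonormal basis of $\cL$, and define
\[
Z=\begin{pmatrix}\Diag(\xi)UF\\ M'^{1/2}F\end{pmatrix},\qquad
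\Lambda=\begin{pmatrix}L\circ UU^\top&0\\0&0_{r\times r}\end{pmatrix},\qquad
\Sigma=Z^\top(I-\Lambda)^{-1}Z.
\]
For $g=Fh$, the left side of \eqref{eq-correct} equals $h^\top\Sigma h$. The right side is at least $\|Z\|^2/(k-m)$. So it suffices to show that the smallest eigenvalue $\theta$ of $\Sigma$ satisfies $\theta(k-m)\le\|Z\|^2$.

This is clear if $\theta=0$. If $\theta>0$, then $Z$ has rank $k$, and the vectors $w=(I-\Lambda)^{-1}Zh$ form a $k$-dimensional space. Each of them satisfies
\[
w^\top(I-\Lambda)w=h^\top\Sigma h\le\theta^{-1}h^\top\Sigma^2h=\theta^{-1}\|Z^\top w\|^2.
\]
Hence the positive semidefinite matrix $\Lambda+\theta^{-1}ZZ^\top$ has at least $k$ eigenvalues that are at least $1$. Taking its trace gives $k\le m+\theta^{-1}\|Z\|^2$.
\end{proof}

\subsection{Constructing the certificate}

In our application, $D$ is a difference of two multiplier matrices and need not be positive. Its entries can be huge, with a small sum, so replacing $D$ by its positive part would lose too much. Instead, we show that at most $m$ entries are nonpositive and choose $g$ orthogonal to the corresponding rows of $U$. The weights $\|\Pi u_i\|^2$ in \eqref{eq-correct} then remove the cancellation.

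The matrices $P$ and $M$ below account for the curvature of $\phi$. For a linear objective, take $P=0$.

\begin{proposition}\label{prop-cert}
Let $r\ge2m+2$, $U\in\OB(\ell,r)$, $S\in\Sym^\ell$, $P\in\Sym^\ell_+$ and $\kappa\ge0$. Let $M\in\Sym_+^r$ satisfy $\Tr M\le1$. Let $K=D+G^\top G$, where $D=\Diag(d)$ is any diagonal matrix and $G\in\R^{m\times\ell}$. Suppose that
\begin{itemize}
\item[(i)] $\ip{S}{HH^\top}+\ip{P}{HMH^\top}\ge0$ for every $H$ tangent at $U$;
\item[(ii)] $U^\top SU\succeq-\kappa I$;
\item[(iii)] $S+2P\prec K$.
\end{itemize}
Then there is a diagonal matrix $D_0\succeq0$ such that
\begin{equation}\label{eq-cert}
S+\frac{D_0+2P}{r-2m-1}\succeq0,\qquad \Tr D_0\le\ip{K}{UU^\top}+m\kappa.
\end{equation}
\end{proposition}

\begin{proof}
Let $J=\{i:d_i>0\}$. Note that $M\preceq I$.

\emph{Step 1: at most $m$ indices lie outside $J$.} Otherwise, select $m+1$ such indices. There is a vector $x\ne0$ supported on them with $Gx=0$. Since $r\ge m+2$, there is a unit vector $g$ orthogonal to the selected $u_i$. Then $xg^\top$ is tangent at $U$, and (i) and (iii) give the contradiction
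\[
0\le x^\top Sx+(g^\top Mg)\,x^\top Px<x^\top Kx=x^\top Dx\le0.
\]

\emph{Step 2: the matrix $D_0$.} Let $\cL=\{u_i:i\notin J\}^\perp$, with orthogonal projector $\Pi$. By Step 1, $\dim\cL\ge r-m$. Define
\[
D_0:=\Diag\big(d_i\|\Pi u_i\|^2\big)_{i\in[\ell]}.
\]
Its $i$-th entry is zero for $i\notin J$ and lies in $[0,d_i]$ for $i\in J$. By (ii) and (iii), $U^\top KU\succeq-\kappa I$. Since $I-\Pi$ is a projector of rank at most $m$,
\[
\Tr D_0=\ip{\Pi}{U^\top DU}\le\ip{\Pi}{U^\top KU}\le\Tr(U^\top KU)+m\kappa.
\]
This is the second part of \eqref{eq-cert}.

\emph{Step 3: a test direction.} If $S\succeq0$, we are done. Otherwise, fix $\eta>0$ and put $\Delta=D_0+2P+\eta I\succ0$. Let $\lambda>0$ be the smallest number with $S+\lambda\Delta\succeq0$. There is a vector $x$ with
\[
Sx=-\lambda\Delta x,\qquad x^\top\Delta x=1.
\]
The principal submatrix $K_{JJ}$ is positive definite. Hence there is a vector $v$, supported on $J$, with $(Kv)_J=-(Sx)_J$. Put $\beta=(v^\top Kv)^{1/2}$.

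Apply Lemma~\ref{lem-correct} to the rows indexed by $J$, with the matrix $K_{JJ}$, the subspace $\cL$, and
\[
\xi=(x+v)_J,\qquad M'=2(x^\top Px)M.
\]
(The lemma and its proof remain valid if $J$ is empty.) Extend the resulting $N'$ by zero rows. Since $\dim\cL-m\ge r-2m$, we obtain a unit vector $g\in\cL$ with
\begin{equation}\label{eq-upper}
(r-2m)\big(\ip{K}{N'N'^\top}+g^\top M'g\big)\le(x+v)^\top D_0(x+v)+2x^\top Px\le(1+\beta)^2.
\end{equation}
The last step uses $x^\top(D_0+2P)x\le1$, $v^\top D_0v\le v^\top Kv=\beta^2$, and the Cauchy--Schwarz inequality. Set
\[
N:=N'-vg^\top,\qquad H:=xg^\top-N=(x+v)g^\top-N'.
\]
The matrix $H$ is tangent at $U$. For the rows in $J$ this is part of Lemma~\ref{lem-correct}. For $i\notin J$, the $i$-th row is $x_ig^\top$, and $g\perp u_i$.

\emph{Step 4: the second-order condition.} The vector $Ng$ is supported on $J$, so $-x^\top SNg=v^\top KNg$. Therefore
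\[
\ip{S}{HH^\top}=-\lambda+2v^\top KNg+\ip{S}{NN^\top}.
\]
Since $M\preceq I$, we also have
\[
\ip{P}{HMH^\top}=\|P^{1/2}(xg^\top-N)M^{1/2}\|^2\le g^\top M'g+2\ip{P}{NN^\top}.
\]
Adding these relations and using (i) and (iii), we get
\[
0\le-\lambda+2v^\top KNg+\ip{K}{NN^\top}+g^\top M'g
=-\lambda-\beta^2+\ip{K}{N'N'^\top}+g^\top M'g.
\]
Now \eqref{eq-upper} and the Cauchy--Schwarz inequality give
\[
(r-2m)(\lambda+\beta^2)\le(1+\beta)^2\le(\lambda^{-1}+1)(\lambda+\beta^2).
\]
Thus $\lambda\le1/(r-2m-1)$, and so $S+\Delta/(r-2m-1)\succeq0$. Letting $\eta\downarrow0$ proves the first part of \eqref{eq-cert}.
\end{proof}

\begin{remark}\label{rem-two}
The proof gives up $m$ dimensions in Lemma~\ref{lem-correct} and up to $m$ more in Step 2. If $D\succ0$, then $\cL=\R^r$, and the denominator in \eqref{eq-cert} improves to $r-m-1$.
\end{remark}

\section{Landscape analysis}\label{sec-land}

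\subsection{Penalized equations}

We begin with the simpler situation in which the equations appear in the objective.

\begin{theorem}\label{thm-penalty}
Let $C'\in\Sym^\ell$, $G\in\R^{m\times\ell}$ and $r\ge2m+2$. Let $\omega$ be the difference between the largest and the smallest value of $\ip{C'}{\cdot}$ on $\cC(0)$. Define
\[
F(U)=\ip{C'}{UU^\top}+\|GU\|^2\ \text{ on }\OB(\ell,r),\qquad F^*=\min_{\Gamma\in\cC(0)}\ip{C'+G^\top G}{\Gamma}.
\]
Let $\epsilon_g,\epsilon_H\ge0$. If $\|\operatorname{grad}F(U)\|\le\epsilon_g$ and $\operatorname{Hess}F(U)\succeq-\epsilon_HI$, then
\[
F(U)-F^*\le\frac{\omega}{r-2m-1}+\ell\epsilon_H+m\sqrt\ell\,\epsilon_g.
\]
\end{theorem}

\begin{proof}
Put $\mu=\diag((C'+G^\top G)UU^\top)$ and $S'=C'+G^\top G-\Diag(\mu)$. Then $e^\top\mu=F(U)$, the Riemannian gradient is $2S'U$, and the Hessian form is $2\ip{S'}{HH^\top}$. Hence $S=S'+\frac12\epsilon_HI$ satisfies (i) and (ii) of Proposition~\ref{prop-cert} with $P=0$, $M=0$ and $\kappa=\frac12\sqrt\ell\,\epsilon_g$.

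Fix $\eta>0$. By Lemma~\ref{lem-dual} for $\cC(0)$, there is $\nu$ with $C'\prec\Diag(\nu)$ and $e^\top\nu-\ip{C'}{UU^\top}\le\omega+\eta$. Condition (iii) then holds for $K=\Diag(\nu-\mu)+\frac12\epsilon_HI+G^\top G$. The penalty cancels in
\[
\ip{K}{UU^\top}=e^\top\nu-\ip{C'}{UU^\top}+\tfrac12\ell\epsilon_H.
\]
Pairing \eqref{eq-cert} with a matrix in $\cC(0)$ that attains $F^*$ gives
\[
0\le F^*-F(U)+\tfrac12\ell\epsilon_H+\frac{\omega+\eta+\frac12\ell\epsilon_H+m\kappa}{r-2m-1}.
\]
The claim follows as $\eta\downarrow0$.
\end{proof}

\begin{remark}\label{rem-feasible}
The bounds of \cite{MMMO,WX} would involve the range of $C'+G^\top G$ in place of $\omega$. Now take $C'=0$ and the matrix $G$ of Lemma~\ref{lem-homog}, so that $F^*=0$. Theorem~\ref{thm-penalty} says that every second-order critical point of $\|GU\|^2$ on $\OB(\ell,r)$ lies in $\cV_r(G)$. Thus $\M_r\ne\emptyset$ for $r\ge2m+2$ under Assumption~\ref{ass-bounded}, and a starting point can be found by local search.
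\end{remark}

\subsection{Second-order points on $\M_r$}

We now prove the main result. As $\bar R$ may have no multipliers, we approximate it by minimizers of penalized problems. This device goes back to McShane \cite{McShane}; see \cite{AHRS} for second-order versions. The multipliers of the approximations may diverge, but they enter the final estimate only through their sum.

\begin{theorem}\label{thm-main}
Let Assumptions~\ref{ass-bounded} and~\ref{ass-phi} hold, and let $r>2m$. Every second-order point $\bar R$ of $f_r$ on $\M_r$ satisfies
\begin{equation}\label{eq-main}
f_r(\bar R)-\phi_{\min}\le\frac{\phi_{\max}-\phi_{\min}+8\sigma\tau^2}{r-2m},
\end{equation}
where $\phi_{\min}=\min_\M\phi$, $\phi_{\max}=\max_\M\phi$ and $\tau=\max_{Y\in\M}\Tr Y$.
\end{theorem}

\begin{proof}
The case $r=2m+1$ is trivial, so let $r\ge2m+2$. Take $G$, $T$ and $\bar U$ from Lemma~\ref{lem-homog}. Put $\bar\Gamma=\bar U\bar U^\top$, $\bar Y=T\bar\Gamma T^\top$ and $\bar\tau=\Tr\bar Y\in[1,\tau]$. Define
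\[
\hC=T^\top\nabla\phi(\bar Y)T,\qquad P=2\sigma\bar\tau\,T^\top T,\qquad M=\bar\tau^{-1}\bar U^\top T^\top T\bar U.
\]
Then $\Tr M=1$, and
\begin{equation}\label{eq-P}
\ip{P}{\Gamma}\le2\sigma\tau^2\qquad\text{for all }\Gamma\in\cC(G).
\end{equation}

\emph{Step 1: a quadratic model.} Write $V=U-\bar U$. We have
\[
\|T(UU^\top-\bar\Gamma)T^\top\|\le2\|TV\bar U^\top T^\top\|+O(\|V\|^2),\qquad 2\sigma\|TV\bar U^\top T^\top\|^2=\ip{P}{VMV^\top}.
\]
Since $\nabla\phi$ is $\sigma$-Lipschitz, it follows that
\[
\phi(TUU^\top T^\top)-\phi(\bar Y)\le\ip{\hC}{UU^\top-\bar\Gamma}+\ip{P}{VMV^\top}+O(\|V\|^3).
\]
Fix $\eta>0$ and define
\[
\psi(U):=\ip{\hC}{UU^\top}+\ip{P}{VMV^\top}+\eta\|V\|^2.
\]
By Lemma~\ref{lem-homog}(iii), there is a closed ball $\mathcal B$ centered at $\bar U$ such that $\bar U$ is the unique minimizer of $\psi$ on $\cV_r(G)\cap\mathcal B$.

\emph{Step 2: penalization.} For $\rho>0$, let $U_\rho$ minimize $\psi(U)+\rho\|GU\|^2$ on $\OB(\ell,r)\cap\mathcal B$. The minimum is at most $\psi(\bar U)$. So every accumulation point of $U_\rho$ as $\rho\to\infty$ lies in $\cV_r(G)\cap\mathcal B$ and has $\psi$-value at most $\psi(\bar U)$. Hence $V_\rho:=U_\rho-\bar U\to0$.

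For large $\rho$, the point $U_\rho$ is therefore a local minimizer on the manifold $\OB(\ell,r)$. The optimality conditions provide $\mu_\rho\in\R^\ell$ such that $S'_\rho:=\hC+\rho G^\top G-\Diag(\mu_\rho)$ satisfies
\begin{align}
&S'_\rho U_\rho=-PV_\rho M-\eta V_\rho,\label{eq-first}\\
&\ip{S'_\rho+\eta I}{HH^\top}+\ip{P}{HMH^\top}\ge0\qquad\text{for all }H\text{ tangent at }U_\rho.\label{eq-second}
\end{align}
By \eqref{eq-first}, $U_\rho^\top S'_\rho U_\rho\to0$. Thus $S_\rho:=S'_\rho+\eta I$ satisfies (i) and (ii) of Proposition~\ref{prop-cert} with $\kappa=o(1)$. Here and below, $o(1)$ refers to $\rho\to\infty$ with $\eta$ fixed. Taking the trace of $U_\rho^\top S'_\rho U_\rho$ also gives
\begin{equation}\label{eq-mu}
e^\top\mu_\rho=\ip{\hC}{\bar\Gamma}+\rho\|GU_\rho\|^2+o(1).
\end{equation}

\emph{Step 3: the certificate.} By Lemma~\ref{lem-dual} and \eqref{eq-P}, there are $\nu$ and $t\ge0$, independent of $\rho$, with
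\[
\hC+2P+\eta I\prec\Diag(\nu)+tG^\top G,\qquad
e^\top\nu\le\max_{\Gamma\in\cC(G)}\ip{\hC}{\Gamma}+4\sigma\tau^2+(\ell+1)\eta.
\]
Put $K_\rho=\Diag(\nu-\mu_\rho)+(t+\rho)G^\top G$, so that $S_\rho+2P\prec K_\rho$. Since $GU_\rho\to0$, equation \eqref{eq-mu} yields
\[
\ip{K_\rho}{U_\rho U_\rho^\top}=e^\top\nu-\ip{\hC}{\bar\Gamma}+o(1).
\]
Choose $\Gamma^*\in\cC(G)$ with $\phi(T\Gamma^*T^\top)=\phi_{\min}$. By \eqref{eq-mu},
\[
\ip{S_\rho}{\Gamma^*}=\ip{\hC}{\Gamma^*}-e^\top\mu_\rho+\ell\eta\le\ip{\hC}{\Gamma^*-\bar\Gamma}+\ell\eta+o(1).
\]
Apply Proposition~\ref{prop-cert} with $\sqrt{t+\rho}\,G$ in place of $G$, and pair \eqref{eq-cert} with $\Gamma^*$. We have $\ip{D_0}{\Gamma^*}=\Tr D_0$ and $2\ip{P}{\Gamma^*}\le4\sigma\tau^2$. Letting $\rho\to\infty$ and then $\eta\downarrow0$, we obtain
\[
(r-2m-1)\ip{\hC}{\bar\Gamma-\Gamma^*}\le\max_{\Gamma\in\cC(G)}\ip{\hC}{\Gamma-\bar\Gamma}+8\sigma\tau^2.
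\]
By convexity, $\phi(\bar Y)-\phi_{\min}\le\ip{\hC}{\bar\Gamma-\Gamma^*}$ and $\ip{\hC}{\Gamma-\bar\Gamma}\le\phi_{\max}-\phi(\bar Y)$. Hence
\[
(r-2m-1)(\phi(\bar Y)-\phi_{\min})\le\phi_{\max}-\phi(\bar Y)+8\sigma\tau^2.
\]
Adding $\phi(\bar Y)-\phi_{\min}$ to both sides gives \eqref{eq-main}.
\end{proof}

\begin{remark}
The matrix $G$ in Lemma~\ref{lem-homog} can be chosen with only $m-(n-|B|)$ rows, and this number can replace $m$ in Theorem~\ref{thm-main}. In particular, an equation with its own slack variable costs no columns.
\end{remark}

\subsection{Consequences}

For correlation matrices, Bri\"et, de Oliveira Filho and Vallentin \cite{BOV} showed that rank $r$ retains a fraction $1-O(1/r)$ of the maximum of any positive semidefinite cost. Their rounding normalizes each row separately, which destroys linear relations among the rows. The next result keeps these relations.

\begin{corollary}\label{cor-reduction}
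Let Assumption~\ref{ass-bounded} hold and let $r\ge2m+2$. For every $Y\in\M$, some convex combination $Y'$ of matrices in $\M$ of rank at most $r$ satisfies
\[
Y'\succeq\Big(1-\frac1{r-2m}\Big)Y.
\]
\end{corollary}

\begin{proof}
Put $\alpha=1-1/(r-2m)$. Let $\mathcal H$ be the convex hull of $\{\hR\hR^\top:R\in\M_r\}$. It is compact, and it is nonempty by Remark~\ref{rem-feasible}. Suppose that it misses $\alpha Y+\Sym_+^{n+1}$. Strict separation then gives $C'\succeq0$ with $\max_{\mathcal H}\ip{C'}{\cdot}<\alpha\ip{C'}{Y}$. Apply Theorem~\ref{thm-main} to $\phi=-\ip{C'}{\cdot}$ at a global minimizer on $\M_r$. Since $\phi_{\max}\le0$, it gives $\max_{\mathcal H}\ip{C'}{\cdot}\ge\alpha\max_\M\ip{C'}{\cdot}$, a contradiction.
\end{proof}

We next return to the DNN relaxation. A single ALM subproblem, with a width independent of $n$, already solves it approximately.

\begin{corollary}\label{cor-DNN}
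Let Assumption~\ref{ass-bounded} hold, and let \eqref{DNN} be feasible with optimal value $v^*$. Let $\omega>0$ be the range of $\ip{C}{\cdot}$ on $\M$, and let $\epsilon\in(0,1]$. In \eqref{ALM}, take $W=0$ and $\sigma=\omega/(\epsilon\tau^2)$. If $r\ge2m+10/\epsilon^2$ and $R$ is a second-order point of $f_r$ on $\M_r$, then $Y=\hR\hR^\top\in\M$ satisfies
\[
\ip{C}{Y}\le v^*+\epsilon\omega,\qquad \dist(Y,\cP)\le2\sqrt\epsilon\,\tau.
\]
\end{corollary}

\begin{proof}
By Moreau's decomposition, $\phi=\ip{C}{\cdot}+\frac\sigma2\dist(\cdot,\cP)^2$. Thus $\phi_{\min}\le v^*$. Matrices in $\M$ have norm at most $\tau$, so $\phi_{\max}-\phi_{\min}\le\omega+\sigma\tau^2/2$. Theorem~\ref{thm-main} gives
\[
\ip{C}{Y}+\frac\sigma2\dist(Y,\cP)^2\le v^*+\frac{\epsilon^2}{10}\Big(1+\frac{17}{2\epsilon}\Big)\omega\le v^*+\epsilon\omega.
\]
This proves the first inequality. The second follows because $v^*-\ip{C}{Y}\le\omega$.
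\end{proof}

\section{Lower bounds}\label{sec-lower}

We now show that the loss of a number of columns proportional to $m$ is unavoidable. Consider all instances with $B=[n]$, at most $m$ equations, and a linear objective $\phi$ that is not constant on $\M$. Let $\gamma(m,r)$ be the supremum of
\[
\frac{f_r(\bar R)-\phi_{\min}}{\phi_{\max}-\phi_{\min}}
\]
over these instances and over all local minimizers $\bar R$ on $\M_r$.

Our example starts from the unit vectors $\pm e_1,\dots,\pm e_r$, the configuration used in \cite{OSV} for $m=0$. Related constructions with tight frames appear in \cite{REW,WX}. The role of the equations is to tie $m+1$ antipodal pairs together, so that their common midpoint is blocked in $m+1$ directions.

\begin{theorem}\label{thm-lower}
We have $\gamma(m,r)=1$ for $1\le r\le m+1$, and $\gamma(m,r)\ge1/(r-m)$ for $r\ge m+1$. Consequently,
\[
\frac1{r-m}\le\gamma(m,r)\le\frac1{r-2m}\qquad\text{for all }r>2m.
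\]
The lower bounds hold already for instances in which $n=2r$, the entries of $A$ lie in $\{0,\pm1\}$, the value $\phi_{\min}$ is attained at a binary point, and LICQ holds at $\bar R$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm-main}. Since $\gamma\le1$ and $\gamma$ is nondecreasing in $m$, it suffices to prove the lower bound for $r\ge m+1$. Put $k=r-m$ and $n=2r$, and impose the $m$ independent equations
\[
x_j+x_{r+j}=x_1+x_{r+1},\qquad j=2,\dots,m+1.
\]
For a matrix $R$ with $n$ rows and any number $s$ of columns, and for $j\in[r]$, define
\[
y_j=(R_j+R_{r+j})^\top-e_1,\qquad z_j=(R_j-R_{r+j})^\top.
\]
Rows $j$ and $r+j$ of $2R-ee_1^\top$ are $(y_j\pm z_j)^\top$. Thus $R\in\M_s$ if and only if
\begin{equation}\label{eq-ex}
y_j^\top z_j=0,\quad \|y_j\|^2+\|z_j\|^2=1\quad(j\in[r]),\qquad y_1=\dots=y_{m+1}.
\end{equation}
Choose $\alpha$ with $\alpha k>1>\alpha(k-1)$, and consider the objective
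\[
f(R)=\sum_{j=m+1}^{r}\|y_j\|^2-\alpha\Big\|\sum_{j=m+1}^ry_j\Big\|^2.
\]
Each $y_j^\top$ is a fixed combination of the rows of $\hR$, so $f(R)=\phi(\hR\hR^\top)$ for a linear function $\phi$. Write $q=\sum_{j=m+1}^r\|y_j\|^2$. Let $\bar R\in\M_r$ be the point with $y_j=0$ and $z_j=e_j$ for all $j$. Then $f(\bar R)=0$.

\emph{Local minimality.} Let $R\in\M_r$ satisfy $\|z_j-e_j\|\le\delta$ for all $j$. By \eqref{eq-ex}, $|y_j^\top e_j|\le\delta\|y_j\|$. Partition $[r]$ into the $k$ sets $I_{m+1}=[m+1]$ and $I_j=\{j\}$, $m+2\le j\le r$. Since $y_1=\dots=y_{m+1}$, every coordinate of $y_j$ indexed by $I_j$ is at most $\delta\|y_j\|$ in absolute value.

Let $\tilde y_j$ be $y_j$ with these coordinates set to zero. Each coordinate is nonzero in at most $k-1$ of the vectors $\tilde y_{m+1},\dots,\tilde y_r$. The differences $y_j-\tilde y_j$ have disjoint supports. Therefore
\[
\Big\|\sum_{j=m+1}^r\tilde y_j\Big\|^2\le(k-1)q,\qquad
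\Big\|\sum_{j=m+1}^r(y_j-\tilde y_j)\Big\|^2\le r\delta^2q.
\]
It follows that $f(R)\ge\big(1-\alpha(\sqrt{k-1}+\delta\sqrt r)^2\big)q$, which is nonnegative for small $\delta$.

\emph{The relative gap.} Every matrix in $\M$ comes from some $R\in\M_{n+1}$. For such $R$ we have $q\le k$ and $(1-\alpha k)q\le f(R)\le q$. Hence $\phi_{\max}\le k$ and $\phi_{\min}\ge k(1-\alpha k)$. The latter value is attained at the binary point $x=e$. The relative gap at $\bar R$ is thus at least
\[
\frac{k(\alpha k-1)}{k+k(\alpha k-1)}=1-\frac1{\alpha k}.
\]
For $k\ge2$, this tends to $1/k$ as $\alpha\uparrow1/(k-1)$. For $k=1$, we have $f=(1-\alpha)q\le0$. In that case $\bar R$ is a global maximizer, and the relative gap is $1$.

\emph{Regularity.} Suppose that $A^\top\Lambda+\Diag(\mu)(2\bar R-ee_1^\top)=0$, where $\Lambda\in\R^{m\times r}$ and $\mu\in\R^n$. Rows $j$ and $r+j$ of $A^\top\Lambda$ are equal; call them $w_j^\top$. Then $w_j=-\mu_je_j=\mu_{r+j}e_j$. The first $r$ columns of $A$ sum to zero, so $\sum_{j=1}^rw_j=0$. This forces $\mu=0$. Since $A$ has full row rank, $\Lambda=0$ as well, so LICQ holds at $\bar R$.
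\end{proof}

\begin{remark}
The rows of $\bar R$ are $(e_1\pm e_j)^\top/2$, so the corresponding matrix in $\M$ is entrywise nonnegative. With $E=\emptyset$ and $W=0$, the penalty in \eqref{ALM} vanishes both at $\bar R$ and at the binary optimum. Hence $\bar R$ is a local minimizer of the ALM subproblem for every $\sigma$, with the same absolute gap, and the multiplier update leaves $W=0$ unchanged.
\end{remark}

\section{Conclusion}\label{sec-concl}

For linear objectives, local search on $\M_r$ reaches relative accuracy $\epsilon$ with $2m+\lceil1/\epsilon\rceil$ columns, whatever the number of variables, the coefficients of the equations and the singularities of the variety. Fewer than $m+1/\epsilon$ columns do not suffice in general. For one equation, the worst relative gap lies between $1/(r-1)$ and $1/(r-2)$. The upper bound extends to the ALM subproblem at the price of the term $8\sigma\tau^2$.

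We have not determined $\gamma(m,r)$ exactly when $m\ge1$ and $r\ge m+2$. By Remark~\ref{rem-two}, the difference between our two bounds comes entirely from the nonpositive entries of $D$ in Proposition~\ref{prop-cert}. Whether these entries cost additional columns remains open.

\end{document}
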